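# An accelerated randomized gradient algorithm for finding quadratic common Lyapunov functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of computing a quadratic common Lyapunov function for $N$ stable linear systems of order $n$, assuming that one exists. The gradient algorithm of Liberzon and Tempo needs at most $NM$ steps of cost $O(n^3)$. Here $M$ is the squared distance from the initial guess to the center of a ball of solutions, in units of the radius. We give a randomized algorithm whose output is always correct and whose expected cost in real arithmetic equals that of $N+\sqrt{NM}$ such steps, up to logarithmic factors.

## 1 Introduction

A linear system that switches among stable modes stays stable under every switching signal if one positive definite quadratic form decreases along all the modes. For $N$ modes of order $n$, such a form is a solution of $N$ linear matrix inequalities. Since $N$ can be very large, for instance when the modes are the vertices of an interval matrix, it is attractive to treat the inequalities one at a time.

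Liberzon and Tempo [20], following Polyak and Tempo [24], examine the inequalities in turn and take a gradient step whenever one is violated. Their main theorem states that this reaches a solution in finitely many steps if a solution exists. For the cyclic order, its proof gives the bound $NM$, where $M=\|P_0-P^*\|^2/r^2$, $P_0$ is the initial guess, and $P^*$ is the center of a ball of solutions of radius $r$. A step costs $O(n^3)$ operations, and we use it as the unit of cost in this section. The symbol $\tilde O$ hides logarithmic factors.

Finite convergence has since been proved for very general schedules [16]. Better rates come from work on minimizing the maximum of $N$ convex functions, where $M$ corresponds to the inverse square of the relative accuracy. Smoothing [22] needs $\tilde O(N\sqrt M)$ gradient evaluations. The best dimension-free bound of this type that we know is
$$\tilde O\big(NM^{1/3}+\sqrt{NM}\big),$$
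proved for mildly smooth functions by Carmon, Jambulapati, Jin and Sidford [5]. They also show that it is optimal if the functions are accessible only through a local oracle. For *scalar* linear inequalities, the term $NM^{1/3}$ can be avoided when the number of unknowns is large enough [6, 7].

Other methods depend on $M$ only logarithmically, at the price of further powers of the dimension. Cutting plane methods [15, 18] cost $\tilde O(Nn^2+n^3)$ steps. Interior point methods run in nearly linear time on sufficiently tall problems whose constraints are scalar or of bounded size [3, 21].

We show that, under the hypothesis of [20] and with the same $M$, a solution can be found at an expected cost of
$$\tilde O\big(N+\sqrt{NM}\big)$$
steps. Apart from logarithms, this is one pass over the family plus the square root of the bound in [20]. It removes the term $NM^{1/3}$ from the bound of [5], and it improves on the cutting plane bound when $M\ll Nn^4$. The lower bound of [5] does not apply, because we form linear combinations of the given inequalities. Unlike the algorithm of [20], ours is randomized and stores $\tilde O(Nn^2)$ numbers.

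We regard the iterate of [20] as the velocity of a particle that is repelled by $N$ barriers. The gradient of each barrier is recomputed at a rate roughly inversely proportional to the distance from it. Between recomputations, cheap random probes detect a fast approach and answer it with a correction step of the kind used in [20]. An energy estimate bounds the number of recomputations and corrections, and a determinant estimate bounds the number of probes.

Several ingredients are borrowed. Extrapolation of stored gradients is due to Lan and Zhou [17]. Acceleration with Poisson clocks appears in [11], and particles driven by thinned Poisson processes [19] appear in [2]. Tracking slacks by sketches, with rejection sampling to make the trajectory independent of the sketch, follows [3, 6]. Low-rank updates of a matrix slack are used in [14].

## 2 Problem formulation and notation

Let $A_1,\dots,A_N$ be real Hurwitz $n\times n$ matrices. Inequalities between symmetric matrices refer to the semidefinite order. We write $\langle R,S\rangle=\operatorname{tr}RS$. The Frobenius, spectral and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$, and $|x|$ is the Euclidean norm. For symmetric $U$, let $\nu(U):=\max\{0,-\lambda_{\min}(U)\}$. The Lyapunov operators and their adjoints are
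$$L_i(P):=-(PA_i+A_i^TP),\qquad L_i^*(Y)=-(A_iY+YA_i^T).$$

Given $Q>0$, the task in [20] is to find a symmetric matrix in
$$\mathcal L:=\{P: L_i(P)\ge Q,\ i=1,\dots,N\}.$$
Every such $P$ is positive definite, and $x^TPx$ is a common Lyapunov function. It suffices to find $X$ with $L_i(X)>0$ for all $i$, because then
$$\Big(\max_i\operatorname{tr}\big(L_i(X)^{-1}Q\big)\Big)X\in\mathcal L.\tag{1}$$

The user chooses a symmetric matrix $P_0$ and a number $r>0$. We assume that a quadratic common Lyapunov function exists. Then the cone $\{P:L_i(P)\ge0\ \forall i\}$ has an interior point, so it contains Frobenius balls of every radius. Let $P^*$ be the center of any such ball of radius $r$, and put
$$M:=\|P_0-P^*\|^2/r^2.$$
The center of a ball contained in $\mathcal L$, as used in [20], is an admissible choice. The algorithm knows neither $P^*$ nor $M$.

Cost means the number of operations on real numbers. Comparisons, square roots, and draws from the uniform, exponential, Gaussian and Cauchy laws each count as one operation. Matrices are multiplied in the ordinary way.

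## 3 The accelerated gradient algorithm

We first construct the barriers. Let $p:=\lceil\log_2 2n\rceil$. For $S>0$, put $\mu(S):=(\operatorname{tr}S^{-p})^{-1/p}$, so that $\frac12\lambda_{\min}(S)\le\mu(S)\le\lambda_{\min}(S)$. With $\tilde S:=A_i^{-T}SA_i^{-1}$, define
$$\delta_i(S):=\tfrac12\sqrt{\mu(S)\mu(\tilde S)},\qquad \psi_i(S):=-\ln\delta_i(S).$$
A symmetric concave function of the eigenvalues is a concave function of the matrix [8]. Hence $\mu$ and $\delta_i$ are concave, and $\psi_i$ is convex. Both $\mu$ and $\delta_i$ are also monotone and homogeneous of degree one. The gradient of $P\mapsto-\psi_i(S+L_i(P))$ at $P=0$ is
$$G_i(S):=L_i^*\big(\nabla\ln\delta_i(S)\big),\qquad \nabla\ln\delta_i(S)=\frac{S^{-p-1}}{2\operatorname{tr}S^{-p}}+\frac{A_i^{-1}\tilde S^{-p-1}A_i^{-T}}{2\operatorname{tr}\tilde S^{-p}}.$$
It costs $O(pn^3)$ operations. We also count the $p$th roots needed for $\delta_i$ as single operations.

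**Lemma 1** *Let $S,\bar S>0$.*

*(a) For every vector $x$ and symmetric $Y$,*
$$\|L_i^*(xx^T)\|\le 2|x||A_ix|\le\frac{x^TSx}{\delta_i(S)},\qquad \pm L_i(Y)\le\frac{\|Y\|}{\delta_i(S)}S,\qquad \|G_i(S)\|\le\frac1{\delta_i(S)}.$$

*(b) We have $\langle G_i(S),P^*\rangle\ge r/(6\delta_i(S))$. Moreover, $\kappa:=\max_i\|A_i\|_2\|A_i^{-1}\|_2\le8\|P^*\|^2/r^2$.*

*(c) If $w\ge1/\delta_i(\bar S)$ and $S=\bar S+L_i(Y)\ge\bar S/2$, then*
$$\|G_i(S)-G_i(\bar S)\|^2\le64pw^2\big(\psi_i(S)-\psi_i(\bar S)+\langle G_i(\bar S),Y\rangle\big).$$

PROOF. We omit the index $i$.

(a) The geometric mean of the inequalities $x^TSx\ge\mu(S)|x|^2$ and $x^TSx\ge\mu(\tilde S)|Ax|^2$ gives the first claim. The second follows from $x^TL(Y)x=\langle Y,L^*(xx^T)\rangle$. For the third, take the inner product of the second with $\nabla\ln\delta(S)$. This matrix is positive definite and has inner product $1$ with $S$.

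(b) Let $S^*:=L(P^*)$. The ball condition gives
$$x^TS^*x\ge r\|L^*(xx^T)\|\ge\sqrt2\,r|x||Ax|.\tag{2}$$
Let $\lambda_1$ and $\lambda_2$ be the minima of $x^TS^*x/|x|^2$ and $x^TS^*x/|Ax|^2$, attained at $u$ and $v$. They are the least eigenvalues of $S^*$ and $\tilde S^*$. Normalize so that $u^TS^*u=v^TS^*v=1$ and $c:=u^TS^*v\ge0$. Since $S^*u=\lambda_1u$ and $S^*v=\lambda_2A^TAv$, the vector $x=u+v$ satisfies
$$|x|^2\ge\frac{1+2c}{\lambda_1},\qquad |Ax|^2\ge\frac{1+2c}{\lambda_2},\qquad x^TS^*x=2+2c.$$
By (2), $\lambda_1\lambda_2\ge r^2/2$, and so $\delta(S^*)\ge\frac14\sqrt{\lambda_1\lambda_2}\ge r/6$. Concavity and homogeneity give $\langle\nabla\delta(S),S^*\rangle\ge\delta(S^*)$. Dividing by $\delta(S)$ proves the first claim.

Next, $x^TS^*x\le2\|P^*\||x||Ax|$ implies $\lambda_1\le2\|P^*\|/\|A^{-1}\|_2$ and $\lambda_2\le2\|P^*\|/\|A\|_2$. Multiplying these proves the second claim.

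(c) Suppose $\pm H\le hS$, and put $V:=S^{-1/2}HS^{-1/2}$. The second derivative of $\operatorname{tr}S^{-p}$ in the direction $H$ is
$$p\sum_{j=0}^p\operatorname{tr}\big(S^{-j}VS^{-(p-j)}V\big)\le p(p+1)\operatorname{tr}(S^{-p}V^2)\le p(p+1)h^2\operatorname{tr}S^{-p}.$$
The first inequality is the weighted arithmetic-geometric mean inequality in an eigenbasis of $S$. Thus the second derivative of $-\ln\mu$ is at most $(p+1)h^2$. Congruence preserves the condition $\pm H\le hS$, so the same bound holds for $\psi$. This argument applies at every positive definite matrix.

Let $D(Y)$ be the expression in parentheses in (c). By convexity it is nonnegative wherever it is defined. Its gradient at $Y$ is $-\Delta$, where $\Delta:=G(S)-G(\bar S)$. Since $1/\delta(S)\le2w$, part (a) gives $\|\Delta\|\le3w$.

For $0\le s\le s_0:=1/(32pw^2)$, part (a) also gives $S+sL(\Delta)\ge S/2\ge\bar S/4$. On this segment, the second derivative of $s\mapsto D(Y+s\Delta)$ is therefore at most $16(p+1)w^2\|\Delta\|^2\le\|\Delta\|^2/s_0$. Hence
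$$0\le D(Y+s_0\Delta)\le D(Y)-s_0\|\Delta\|^2/2,$$
which is (c). $\square$

The algorithm runs in independent *stages*, with parameter $\eta=1,\frac12,\frac14,\dots$. In each stage,
$$\ell:=\Big\lceil c_0\log_2\frac{2nN(1+\|P_0\|/r)}{\eta}\Big\rceil,\qquad K:=16\ell,\tag{3}$$
where $c_0\ge5$ is an absolute constant.

A stage uses four randomized routines, which are constructed in Section 5. The first three act on a symmetric matrix that can be multiplied by a vector in $O(n^2)$ operations. They use fresh randomness at every call.

**(R1)** The *estimate* returns a number $\sigma(U)\in[0,\|U\|_2]$ that is at least $\|U\|_2/2$ with probability at least $1-2^{-\ell}$. It costs $O(\ell n^2)$.

**(R2)** The *search* either gives up or returns $y$ with $y^TUy<0$. For $U\ne0$, it returns such a vector with probability at least $\nu(U)/(4\|U\|_2)$. Its expected cost is $O(\ell^2n^2)$.

**(R3)** The *test*, applied to $W>0$, either accepts or returns a unit vector $y$ with $|y^TWy-1|\ge1/8$. If $\|W-I\|_2>1/4$, it accepts with probability at most $2^{-\ell}$. It costs $O(\ell n^2)$.

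**(R4)** The *sampler* holds $N$ linear maps $\mathcal U_i$ from a space of dimension $O(n^2)$ to symmetric $n\times n$ matrices. For given vectors $\xi,\zeta$, the coefficients of $q\mapsto\xi^T\mathcal U_i(q)\zeta$ must be computable in $O(n^2)$ operations. The current maps and a random seed, drawn once, determine for each $q$ a number $\beta(q)\ge0$ and a probability vector $\pi(q)$. If the maps and $q$ are independent of the seed, then with probability at least $1-4N2^{-\ell}$,
$$\beta(q)\pi_i(q)\ge\|\mathcal U_i(q)\|_2\quad\forall i,\qquad \beta(q)\le3500\,\ell\sum_i\|\mathcal U_i(q)\|_*.\tag{4}$$
It costs $O(\ell^4n^2)$ to replace one map, to compute $\beta(q)$ or one $\pi_i(q)$, or to draw an index from $\pi(q)$. Initialization costs $O(N\ell^4n^2)$.

**The state of a stage.** A stage evolves in continuous time $t$. It has a symmetric position $X$ and a symmetric velocity $Z$. The slacks are
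$$S_i:=B_i+L_i(X),\qquad B_i:=I/\delta_i(I),$$
so that $\delta_i(B_i)=1$. For each $i$ we store a time $t_i$, a slack $\bar S_i$, a gradient $\bar G_i$, a number $w_i>0$ and a nonsingular matrix $C_i$. Define
$$H_i:=S_i-\big(\tfrac34-w_i(t-t_i)\big)\bar S_i,\qquad W_i:=C_i^TH_iC_i,\qquad U_i:=C_i^T\big(L_i(Z)+w_i\bar S_i\big)C_i.$$
The matrices $S_i,H_i,W_i,U_i$ are not stored, but each can be multiplied by a vector in $O(n^2)$ operations.

Initially $X=0$, $Z=\eta P_0/r$, $t_i=0$, $\bar S_i=B_i$, $\bar G_i=0$ and $w_i=1$, and $C_i$ is chosen so that $W_i=I$. Between events,
$$\dot X=Z,\qquad\dot Z=\bar G:=\sum_i\bar G_i.\tag{5}$$
Thus $\dot W_i=U_i$. The sum $\bar G$ is stored, so (5) can be integrated exactly in $O(n^2)$ operations. There are two kinds of events.

**Visits.** Index $i$ is visited at Poisson rate $Kw_i$. A visit computes $S_i$ and sets
$$Z\leftarrow Z+\frac2{Kw_i}\big(G_i(S_i)-\bar G_i\big).\tag{6}$$
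It then sets
$$t_i\leftarrow t,\qquad\bar S_i\leftarrow S_i,\qquad\bar G_i\leftarrow G_i(S_i),\qquad w_i\leftarrow\max\Big\{\frac1{\delta_i(S_i)},\frac34w_i\Big\}.\tag{7}$$
Now $H_i=\bar S_i/4$, and $C_i$ is reset by a Cholesky factorization so that $W_i=I$. Note that $w_i\ge1/\delta_i(\bar S_i)$ at all times.

**Probes.** Index $i$ is probed at rate $K\,\mathbf E\,\sigma(U_i)$, where the expectation is over the randomness of (R1). This rate lies between $K\|U_i\|_2/4$ and $K\|U_i\|_2$.

A probe first applies the search to $U_i$. If a vector $y$ is returned, it puts $x:=C_iy$ and makes the *correction*
$$Z\leftarrow Z+L_i^*(xx^T)/\|L_i^*(xx^T)\|.\tag{8}$$
The probe then applies the test to $W_i$ repeatedly until it accepts. Each returned vector $y$ causes the *rescaling*
$$C_i\leftarrow C_i\big(I+((y^TW_iy)^{-1/2}-1)yy^T\big).\tag{9}$$

**Generating the events.** Visit times are kept in a priority queue. Probes are generated by thinning. The sampler holds the maps
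$$\mathcal U_i(Y,a):=C_i^T\big(L_i(Y)+aw_i\bar S_i\big)C_i,$$
only one of which changes at an event. Let $t_*$ be the time of the latest event, initially $0$. Put $q_0:=(Z(t_*),1)$ and $q_1:=(\bar G,0)$. Until the next event,
$$U_i(t)=\mathcal U_i(q_0)+(t-t_*)\,\mathcal U_i(q_1).$$
We generate *candidates* from two Poisson streams, with intensities $K\beta(q_0)$ and $K(t-t_*)\beta(q_1)$. Their indices are drawn from $\pi(q_0)$ and $\pi(q_1)$, respectively. A candidate with index $i$ at time $t$ becomes a probe with probability
$$\min\Big\{1,\ \frac{\sigma(U_i(t))}{\beta(q_0)\pi_i(q_0)+(t-t_*)\beta(q_1)\pi_i(q_1)}\Big\}.\tag{10}$$
If (4) holds for $q_0$ and $q_1$, the fraction is at most $1$, and probes occur at exactly the prescribed rates.

**Stopping.** The stage stops when $\bar S_i>2B_i$ for all $i$. This condition changes only at visits. We then check whether $L_i(X)>0$ for all $i$, and if so we output the matrix (1). We pass to the next stage if the check fails, if an undefined operation is met, or if the stage exceeds its budget of $c_1\ell^9Nn^3/\eta$ operations. Here $c_1$ is an absolute constant.

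## 4 Convergence for finite families

**Theorem 1** *There are absolute constants $c_0,c_1$ for which the following holds. Suppose that $A_1,\dots,A_N$ have a quadratic common Lyapunov function, and let $P_0,r,M$ be as in Section 2. Then the algorithm terminates with probability one, and its output belongs to $\mathcal L$. The expected number of operations is*
$$O\Big(\big(N+\sqrt{NM}\big)\,n^3\log^9\big(2nN(1+M+\|P_0\|/r)\big)\Big).$$

PROOF. The final check ensures that every output belongs to $\mathcal L$. We will show that a stage with $\eta^2M\le N$ produces an output with probability at least $3/4$. Fix such a stage and put $Z^*:=\eta P^*/r$, so that $\|Z(0)-Z^*\|^2\le N$.

Steps 1–4 concern the *ideal stage*, in which probes occur at the prescribed rates and there is no sampler and no budget. Let $\tau$ be the first time at which this stage stops or one of the following *faults* occurs:

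- (F1) Some $w_i(t-t_i)$ reaches $1/4$.
- (F2) Some $\|W_i-I\|_2$ reaches $1/2$ between events.
- (F3) A probe of $i$ ends with $\|W_i-I\|_2>1/4$.
- (F4) The number of events reaches $2^\ell$.

Up to time $\tau$ we have $H_i>0$, and therefore
$$S_i\ge\bar S_i/2,\qquad 1/\delta_i(S_i)\le2w_i.\tag{11}$$
In particular, if the stage stops without a fault, then $S_i>B_i$ for all $i$ and the final check succeeds. Let $k_v,k_p,k_c,k_r$ be the numbers of visits, probes, corrections and rescalings up to time $\tau$.

*Step 1: a priori bounds.* At a correction, put $d:=L_i^*(xx^T)$. By Lemma 1(a),
$$\langle d,Z\rangle<-w_i\,x^T\bar S_ix\le-\|d\|,\qquad\langle d,Z^*\rangle\ge0.$$
Hence (8) decreases both $\|Z\|^2$ and $\|Z-Z^*\|^2$ by at least $1$.

By Lemma 1(a) and (11), the jump (6) has norm at most $6/K$. A gradient stored at a visit has norm at most $w_i$ and acts for a time at most $1/(4w_i)$. Consequently,
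$$\|Z\|\le\|Z(0)\|+k_v\le2^{\ell+1}.\tag{12}$$

We have $B_i\le4\|A_i\|_2I$. While the stage has not stopped, there are therefore an index $i$ and a unit vector $x$ with $x^T\bar S_ix\le8\|A_i\|_2$. Lemma 1(a) gives $\delta_i(\bar S_i)\le4\kappa$, so $w_i\ge1/(4\kappa)$. By (F1), no interval without a visit is longer than $\kappa$.

Lemma 1(b) and (3) give $\kappa\le8(\|P_0\|/r+\sqrt N/\eta)^2\le2^\ell$. Thus $\tau\le2^{2\ell}$ and $\|X\|\le2^{3\ell+1}$. Lemma 1(a) also gives $S_i\le(1+\|X\|)B_i$, whence
$$\psi_i(S_i)\ge-\ln(1+\|X\|)\ge1-4\ell.\tag{13}$$

The number of events is bounded, and $\bar S_i$ and $H_i$ stay bounded away from singularity by (11) and the bounds on $W_i$. So all variables and rates are bounded up to $\tau$, and Dynkin's formula [9] applies. It says that the expected increment of a function of the state equals the expected integral of its *drift*. The drift is the derivative along (5) plus the sum, over events, of the rate times the mean jump.

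*Step 2: visits and corrections.* Define
$$D_i:=\begin{cases}\psi_i(S_i)+4\ell&\text{before the first visit to }i,\\ \psi_i(S_i)-\psi_i(\bar S_i)+\langle\bar G_i,X-X(t_i)\rangle&\text{afterwards.}\end{cases}$$
Write $G_i$ for $G_i(S_i)$. In both cases $\dot D_i=\langle\bar G_i-G_i,Z\rangle$, a visit resets $D_i$ to zero, and
$$\|G_i-\bar G_i\|^2\le64pw_i^2D_i.\tag{14}$$
After the first visit, (14) is Lemma 1(c). Before it, (14) holds because $\bar G_i=0$, $\|G_i\|\le2w_i$ and $D_i\ge1$.

Consider the energy
$$\mathcal E:=\frac12\|Z-Z^*\|^2+\sum_i\Big(\psi_i(S_i)+D_i+\frac{\langle\bar G_i,Z^*\rangle}{Kw_i}\Big).$$
Along (5), index $i$ contributes to $\dot{\mathcal E}$ the amount
$$\langle\bar G_i,Z-Z^*\rangle-\langle G_i,Z\rangle+\langle\bar G_i-G_i,Z\rangle.$$
Let $w_i'$ be the value that (7) would assign to $w_i$. The jump of $\mathcal E$ at a visit to $i$, multiplied by the rate $Kw_i$, is
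$$2\langle G_i-\bar G_i,Z-Z^*\rangle+\frac{2\|G_i-\bar G_i\|^2}{Kw_i}-Kw_iD_i+\frac{w_i}{w_i'}\langle G_i,Z^*\rangle-\langle\bar G_i,Z^*\rangle.$$
When we add the last two expressions, the terms in $Z$ cancel, and so do the terms in $\langle\bar G_i,Z^*\rangle$. The sum is
$$-\Big(2-\frac{w_i}{w_i'}\Big)\langle G_i,Z^*\rangle+\frac{2\|G_i-\bar G_i\|^2}{Kw_i}-Kw_iD_i\ \le\ -\frac{\eta}{9\,\delta_i(S_i)}.$$
The inequality uses $w_i/w_i'\le4/3$, Lemma 1(b), (14) and $K^2\ge128p$.

Each correction decreases $\mathcal E$ by at least $1/2$, and rescalings do not change it. We have $\mathcal E(0)\le N/2+4\ell N$. By (13), (14) and Lemma 1(b), $\mathcal E(\tau)\ge N-4\ell N$. Therefore
$$\frac\eta9\,\mathbf E\int_0^\tau\sum_i\frac{dt}{\delta_i(S_i)}+\frac12\,\mathbf E\,k_c\le8\ell N.\tag{15}$$

For $u>0$ we have $\max\{\ln u,\ln\frac34\}\le u-\frac14$. Taking $u=1/(w_i\delta_i(S_i))$ shows that the drift of $\ln w_i$ is at most $K/\delta_i(S_i)-Kw_i/4$. The quantity $\ln w_i$ starts at $0$ and stays above $-4\ell$, by (13). Hence (15) gives
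$$\mathbf E\,k_v=\mathbf E\int_0^\tau\sum_iKw_i\,dt\le16\ell N+\frac{288K\ell N}{\eta}=O(\ell^2N/\eta).\tag{16}$$

*Step 3: probes and rescalings.* Put $J:=\int_0^\tau\sum_i\|U_i\|_*\,dt$. Between events, $\frac23I\le W_i^{-1}\le2I$. Splitting $U_i$ into its positive and negative parts, we obtain
$$\frac d{dt}\ln\det H_i=\operatorname{tr}(W_i^{-1}U_i)\ge\frac23\|U_i\|_*-\frac83\,n\,\nu(U_i).$$
At time $t_i$ we have $H_i=\bar S_i/4$. Until the next visit to $i$, Lemma 1(a) and (12) give $H_i\le(\frac12+2^{\ell-1})\bar S_i$. So $\ln\det H_i$ grows by at most $n\ln(2+2^{\ell+1})\le n\ell$ over such a period. There are at most $N+k_v$ periods in total, and thus
$$J\le\frac32n\ell(N+k_v)+4n\int_0^\tau\sum_i\nu(U_i)\,dt.$$

By (R2), corrections with index $i$ occur at rate at least $K\nu(U_i)/16=\ell\,\nu(U_i)$. The last integral therefore has expectation at most $\mathbf E\,k_c/\ell\le16N$. With (16), this gives
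$$\mathbf E\,J=O(\ell^3nN/\eta),\qquad\mathbf E\,k_p\le K\,\mathbf E\,J=O(\ell^4nN/\eta).\tag{17}$$

To count rescalings we use the function $\Phi(W):=\operatorname{tr}W-\ln\det W-n\ge0$ of [4]. It vanishes at $W_i$ initially and after each visit to $i$. Along (5), its derivative is
$$\operatorname{tr}\big((I-W_i^{-1})U_i\big)\le\|U_i\|_*.$$
With $\omega:=y^TW_iy$, the rescaling (9) adds $1-\omega$ to $\operatorname{tr}W_i$ and divides $\det W_i$ by $\omega$. It thus decreases $\Phi(W_i)$ by $\omega-1-\ln\omega$, which exceeds $1/140$ when $|\omega-1|\ge1/8$. Hence
$$k_r\le140J.\tag{18}$$

*Step 4: faults.* Realize each of the $2N$ clocks by unit exponential thresholds. A clock fires when the integral of its rate since its last firing reaches the threshold, and a new threshold is then drawn.

Fault (F1) requires a threshold of at least $K/4$. For (F2), the integral of $\|U_i\|_2$ since the last event with index $i$ must reach $1/4$. This requires a threshold of at least $K/16=\ell$. Fault (F3) requires a test to accept wrongly.

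Conditionally on the past, a new threshold or test misbehaves in one of these ways with probability at most $2^{-\ell}$. There are at most $2N+k_v+k_p$ thresholds and $k_p+k_r$ tests. Markov's inequality handles (F4). By (16)–(18), the probability of a fault is $O(\ell^4nN2^{-\ell}/\eta)$.

*Step 5: the implemented stage.* Draw the seed of the sampler independently of the ideal stage. Call the state at time $0$, or just after an event, *bad* if (4) fails for its $q_0$ or $q_1$. By independence, the ideal stage meets a bad state before $\tau$ with probability at most
$$8N2^{-\ell}\big(1+\mathbf E(k_v+k_p)\big)=O(\ell^4nN^22^{-\ell}/\eta).$$

For any fixed seed, from a state that is not bad, rule (10) produces the next event with exactly the ideal law. So the implemented and ideal stages have the same law up to $\tau$ or the first bad state, whichever comes first. By (3), if $c_0$ is large enough, a fault or a bad state occurs with probability at most $1/8$.

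We bound the expected cost up to that time. For an affine matrix function $U(s)=U^0+sU^1$ on $[0,h]$,
$$hU^0=\int_0^h\Big(4-\frac{6s}h\Big)U(s)\,ds,\qquad\frac{h^2}2U^1=\int_0^h\Big(\frac{6s}h-3\Big)U(s)\,ds.$$
It follows that
$$\int_0^h\big(\|U^0\|_*+s\|U^1\|_*\big)\,ds\le7\int_0^h\|U(s)\|_*\,ds.$$
Apply this on each interval between events and use (4). The expected number of candidates is then $O(K\ell\,\mathbf E\,J)=O(\ell^5nN/\eta)$. The costs are as follows.

| Item | Expected number | Expected cost of each |
|---|---|---|
| Initialization of an index, or visit | $O(\ell^2N/\eta)$ | $O(\ell n^3+\ell^4n^2)$ |
| Probe, excluding rescalings | $O(\ell^4nN/\eta)$ | $O(\ell^4n^2)$ |
| Rescaling, with its test | $O(\ell^3nN/\eta)$ | $O(\ell n^2)$ |
| Candidate | $O(\ell^5nN/\eta)$ | $O(\ell^4n^2)$ |

The final check costs $O(Nn^3)$, so the expected total is $O(\ell^9Nn^3/\eta)$. If $c_1$ is large enough, Markov's inequality shows that this cost exceeds the budget with probability at most $1/8$. The stage therefore produces an output with probability at least $3/4$.

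*Step 6: summing over stages.* Let $\eta_*$ be the first parameter with $\eta_*^2M\le N$. Then $N/\eta_*\le N+2\sqrt{NM}$, so the budget $b$ of that stage has the order stated in the theorem. The earlier stages cost $O(b)$ together. The $j$th later stage is reached with probability at most $4^{-j}$ and costs $O(2^j(1+j)^9b)$. Summing over $j$ completes the proof. $\square$

**Remark 1** Running this algorithm alternately with the cyclic algorithm of [20] preserves the expected cost in Theorem 1 up to a constant factor. It also retains the deterministic guarantee of $O(N(M+1))$ steps.

## 5 Choices for the auxiliary routines

The first three routines rest on the power method with a random start; see [10]. For symmetric $H$ and $0<\theta<1$, let $k:=\lceil2\ell/\theta\rceil$ and let $\xi$ be a standard Gaussian vector. Define $\operatorname{Pow}(H,\theta):=H^k\xi/|H^k\xi|$, taking any unit vector if $H^k\xi=0$. By (3), we have $\ell\ge5$ and $n,N\le2^\ell$.

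**Lemma 2** *If $H\ge0$, then $y=\operatorname{Pow}(H,\theta)$ satisfies $y^THy\ge(1-\theta)\|H\|_2$ with probability at least $1-2^{-\ell}$.*

PROOF. Assume $H\neq0$. Let $\xi_1$ be the component of $\xi$ along a leading eigenvector, and put $m_j:=\xi^TH^j\xi/|\xi|^2$. The ratios $m_{j+1}/m_j$ are nondecreasing by the Cauchy–Schwarz inequality. Hence
$$y^THy=\frac{m_{2k+1}}{m_{2k}}\ge m_{2k+1}^{1/(2k+1)}\ge\|H\|_2\Big(\frac{\xi_1^2}{|\xi|^2}\Big)^{1/(2k+1)}.$$
The case $n=1$ is trivial. For $n>1$ and $0<a\le1$, the inequality $\xi_1^2<a^2|\xi|^2/n$ implies $|\xi_1|<a|\xi'|/\sqrt{n-1}$, where $\xi'$ consists of the other components. Conditioning on $\xi'$ shows that this has probability at most $a$. Take $a=2^{-\ell}$. Outside this event, $\xi_1^2/|\xi|^2\ge8^{-\ell}$, and $8^{-\ell/(2k+1)}\ge1-\theta$. $\square$

**Lemma 3** *Routines with properties (R1)–(R3) exist.*

PROOF. For (R1), return $|Uy|$ with $y=\operatorname{Pow}(U^2,3/4)$.

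For (R2), draw $m\in\{1,\dots,n\}$ with $\Pr(m\ge j)=1/j$. If $m=n$, form $U$ and use symmetric Gaussian elimination to find $y$ with $y^TUy<0$, if there is one. Otherwise compute $\sigma=\sigma(U)$ and $y=\operatorname{Pow}(2\sigma I-U,1/(4m))$, and return $y$ if $y^TUy<0$. Since $\mathbf E\,m\le1+\ln n$ and $\Pr(m=n)=1/n$, the expected cost is $O(\ell^2n^2)$.

Suppose $\nu:=\nu(U)>0$. With probability at least $\nu/(2\|U\|_2)$, we have $m\ge\min\{n,\lceil\|U\|_2/\nu\rceil\}$. If $m=n$, the search succeeds. Otherwise both uses of Lemma 2 succeed with probability at least $1/2$. In that case $2\sigma I-U\ge0$ has norm $2\sigma+\nu\le3\|U\|_2$, and so
$$y^TUy\le-\nu+\frac{3\|U\|_2}{4m}<0.$$

For (R3), compute $\operatorname{Pow}(W,1/10)$ and $\operatorname{Pow}(2I-W,1/10)$. Return one of them if it satisfies $|y^TWy-1|\ge1/8$, and accept otherwise. Suppose $\|W-I\|_2>1/4$. Then either $\|W\|_2>5/4$, or $2I-W>0$ and $\|2I-W\|_2>5/4$. Since $\frac9{10}\cdot\frac54=\frac98$, Lemma 2 gives the claim. $\square$

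The sampler combines Gaussian bilinear forms with Indyk's Cauchy sketch [13].

**Lemma 4** *A sampler with property (R4) exists.*

PROOF. The seed consists of standard Gaussian vectors $\xi_k,\zeta_k$ and standard Cauchy variables $c_{ijk}$, all independent. The indices range over $i\le N$, $j\le25\ell^3$ and $k\le\ell$. Fix the maps and $q$, write $U_i:=\mathcal U_i(q)$, and put
$$b_i:=16\sum_{k=1}^\ell|\xi_k^TU_i\zeta_k|.$$

Suppose $U_i\ne0$. A standard Gaussian variable has modulus at least $1/4$ with probability at least $0.8$. Apply this first to the component of $\zeta_k$ along an eigenvector of $U_i$ whose eigenvalue has largest modulus, and then to $\xi_k$ given $\zeta_k$. It shows that $|\xi_k^TU_i\zeta_k|\ge\|U_i\|_2/16$ with probability greater than $1/2$. So $b_i<\|U_i\|_2$ has probability at most $2^{-\ell}$.

Let $g,g'$ be independent standard Gaussian variables. Diagonalizing $U_i$ and using Jensen's inequality, we find
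$$\mathbf E\exp\frac{|\xi_k^TU_i\zeta_k|}{2\|U_i\|_*}\le\mathbf E\,e^{|gg'|/2}\le\mathbf E\,e^{(g^2+g'^2)/4}=2.$$
So $b_i>64\ell\|U_i\|_*$ has probability at most $2^\ell e^{-2\ell}\le2^{-\ell}$. Outside an event of probability at most $2N2^{-\ell}$, we therefore have
$$\|U_i\|_2\le b_i\le64\ell\|U_i\|_*\qquad\forall i.\tag{19}$$

Place the indices at the leaves of a binary tree of depth at most $\ell$. At each node $v$, store the coefficients of the $25\ell^3$ linear functionals
$$\phi_{vj}(q):=16\sum_{i\text{ below }v}\ \sum_kc_{ijk}\,\xi_k^T\mathcal U_i(q)\zeta_k.$$
Put $b_v:=\sum_{i\text{ below }v}b_i$, and let $\hat b_v$ be a median over $j$ of the numbers $|\phi_{vj}(q)|$.

Given the Gaussian vectors, the $\phi_{vj}(q)$ for a fixed $v$ are independent Cauchy variables of scale $b_v$. For a standard Cauchy variable $c$, the function $s\mapsto\Pr(|c|\le e^s)$ equals $1/2$ at $0$. Its derivative is $1/(\pi\cosh s)\ge1/5$ on $[-1,1]$. By Hoeffding's inequality, the bounds
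$$e^{-1/\ell}b_v\le\hat b_v\le e^{1/\ell}b_v\tag{20}$$
fail at a given node with probability at most $2e^{-2\ell}\le2^{-\ell}$. There are fewer than $2N$ nodes.

To draw an index, descend from the root, choosing each child with probability proportional to its $\hat b$, or uniformly if both values vanish. This defines $\pi(q)$. Put $\beta(q):=e^3\hat b_{\rm root}$. When (20) holds at every node and $b_i>0$, multiplying along the path to $i$ gives $\pi_i(q)\ge e^{-2}b_i/b_{\rm root}$. Also $e^2b_{\rm root}\le\beta(q)\le e^4b_{\rm root}$. Together with (19), this proves (4).

The functionals at a leaf can be formed in $O(\ell^4n^2)$ operations. Those at an inner node are sums of those at its children. Every query or replacement involves $O(\ell)$ nodes, each holding $O(\ell^3)$ functionals with $O(n^2)$ coefficients. The stated costs follow. $\square$

## 6 Extension: probabilistic solutions for infinite families

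Let $\mathcal A$ be a compact set of Hurwitz matrices with a quadratic common Lyapunov function, equipped with a Borel probability measure. Define $M$ as in Section 2, using a ball that satisfies the inequalities for every $A\in\mathcal A$. If $\mathcal A$ is a polytope with known vertices, Theorem 1 applies directly to the vertices. In general, sampling gives the following result.

**Theorem 2** *Let $\varepsilon,\alpha\in(0,1)$, and suppose that a sample from $\mathcal A$ costs $O(n^3)$. With an expected number of*
$$\tilde O\Big(\big(n^2/\varepsilon+n\sqrt{M/\varepsilon}\big)n^3\Big)$$
*operations, one can compute $P>0$ such that, with probability at least $1-\alpha$, the set of $A\in\mathcal A$ satisfying $PA+A^TP<0$ has measure at least $1-\varepsilon$.*

PROOF. Consider a class of sets with $k$ real parameters, defined by a Boolean combination of $s$ polynomial inequalities of degree at most $D$. Its Vapnik–Chervonenkis dimension is at most $2k\log_2(8eDs)$ [12]. By Sylvester's criterion, the sets $\{A:PA+A^TP<0\}$ therefore form a class of dimension $d=O(n^2\log2n)$.

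By [1], a sample of size $N=O\big((d\log(2/\varepsilon)+\log(2/\alpha))/\varepsilon\big)$ has the following property with probability at least $1-\alpha$: every set of the class that contains the sample has measure at least $1-\varepsilon$. Apply Theorem 1 to such a sample, for which the same $P^*$ is admissible. $\square$

The sequential gradient algorithm with a stopping rule [23] gives this type of guarantee in $\tilde O(M/\varepsilon)$ steps. Theorem 2 improves on that when $M\gg n^2$. The result of [20] for infinite families is of a different kind: it gives an exact solution almost surely, with no bound on the time.

## 7 Concluding remarks

For a finite family that has a quadratic common Lyapunov function, we reduced the bound of $NM$ steps to an expected cost of $\tilde O(N+\sqrt{NM})$ steps. The result is a complexity bound in exact arithmetic. We did not optimize the logarithmic factors or study rounding errors, and we make no claim about practical speed. If no quadratic common Lyapunov function exists, the algorithm never returns a wrong answer, but it does not terminate. For $M\gg Nn^4+n^6/N$, the cutting plane bound remains the better one.

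We have not proved a matching lower bound for Lyapunov inequalities. It also remains open whether the same rate can be reached deterministically, or with storage independent of $N$.
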